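# State Designs and Noisy Unitary Designs Are Pseudorandom Against Space-Bounded Quantum Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A state $t$-design looks Haar-random to an observer who sees $t$ copies. Chen, Gong, Haferkamp and Quek proposed that designs should also defeat computationally limited observers who see many more. Their evidence concerns low-degree post-processing of single-copy measurements with limited adaptivity.

We prove such a statement, with no computational assumption, for all space-bounded quantum algorithms. Our learners may be fully adaptive, use entangled measurements and run for any amount of time. They keep only $S$ qubits, classical bits included, from one copy or query to the next.

- For every $n$-qubit state $t$-design with $t\ge4$ and moment error at most $2^{-5nt}$, a learner given up to $2^{n/8-1}$ copies distinguishes it from Haar with advantage at most $2^{2S+1-nt/40}$. The memory threshold $\Theta(nt)$ is optimal.
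- The same holds for unitary designs under adaptive forward and inverse queries, with $n$ replaced by $a$ in the query and advantage bounds, provided each query carries $a$ bits of input noise. Depolarizing noise of rate $a/n$ suffices, as does fixing $a$ input qubits to zero. Without noise the statement is false.
- States of random brickwork circuits of depth $O(S+n)$ are therefore pseudorandom against space $S$. States of all-to-all random circuits with $\omega(n\log n)$ gates are pseudorandom against space $\Omega(n)$, given polynomially many copies.

We also obtain low-degree hardness when every measurement is chosen adaptively by a space-bounded controller.

## 1 Introduction

When can an experiment detect that a quantum state came from a simple process? If the process has a short description, polynomially many copies contain enough information [HKP20]. For random circuits, extracting that information is conjectured to be intractable: their output states should be *pseudorandom*, meaning indistinguishable from Haar-random states by efficient algorithms [JLS18, BHHP24, FGSY25]. A proof for all polynomial-time algorithms would separate $\mathsf{BQP}$ from $\mathsf{PP}$ [Kre21]. Unconditional results must therefore restrict the learner in some other way.

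**Designs as a source of hardness.** Random circuits are known to form *designs*, which match the first $t$ moments of the Haar measure. Chen, Gong, Haferkamp and Quek [CGHQ25] used the low-degree method to turn this property into evidence of hardness with far more than $t$ copies. Their learners measure one copy at a time, have limited adaptivity, and test against the maximally mixed state. They ask how to treat full adaptivity, arbitrary POVMs, multi-copy measurements, tests between two ensembles, and quantum channels.

These extensions face two obstacles. A swap test separates every pure-state ensemble from the maximally mixed state, so the null hypothesis must become the Haar ensemble, whose copies are correlated. Also, designs of polynomial order can be broken in polynomial time [DHP26]. This leads to the question:

> *Is there a standard computational resource whose limitation alone makes every design pseudorandom?*

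We show that space is such a resource, for sufficiently accurate designs.

### 1.1 Our contributions

A *space-$S$ learner* receives copies one at a time. It applies an arbitrary channel to its memory and the new copy, and then retains $S$ qubits. Classical bits count toward $S$. We call a $t$-design *accurate* if its moment error is at most $2^{-5nt}$. This includes all exact designs, and random brickwork circuits of depth $O(nt)$.

#### 1.1.1 From designs to pseudorandomness

**Theorem 1.1** (Informal, see Theorem 6.5). *Let $t\ge4$. A space-$S$ learner with at most $2^{n/8-1}$ copies distinguishes an accurate state $t$-design from the Haar ensemble with advantage at most $2^{2S+1-nt/40}$.*

A design thus fools every observer who can *store* a small constant fraction of $t$ copies, even one who *sees* exponentially many. Some exact designs are broken with $4t+1$ copies and $4nt+2$ qubits (Proposition 8.1). For these, a constant-factor reduction in memory raises the copy complexity from $O(t)$ to $2^{\Omega(n)}$.

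The result extends to dynamics.

**Theorem 1.2** (Informal, see Theorem 6.5). *Let $t\ge4$. A space-$S$ learner makes at most $2^{a/8-1}$ adaptive queries to $U$, $U^\dagger$, $U^T$ or $\overline U$. Suppose that in each query, either $a$ input qubits are fixed to zero or every input qubit is depolarized at rate $a/n$. Then the learner distinguishes an accurate unitary $t$-design from a Haar-random unitary with advantage at most $2^{2S+1-at/40}$.*

The learner may be told after each query which error occurred. Noise cannot be dropped: some exact unitary $t$-designs are broken with $n$ qubits and at most $4t$ noiseless queries (Proposition 8.2).

#### 1.1.2 Applications

The first application is the space-bounded form of the conjecture that random circuit states are pseudorandom.

**Corollary 1.3** (Informal, see Corollary 7.1). *States of random brickwork circuits of depth $O(S+n)$ are indistinguishable from Haar-random states by space-$S$ learners with $2^{n/8-1}$ copies. Under input depolarizing noise of rate $\kappa=\omega(\log n/n)$, circuits of depth $O(S/\kappa+n)$ are indistinguishable from Haar-random unitaries by space-$S$ learners with polynomially many adaptive queries.*

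We also obtain explicit pseudorandom states against space $S$ with keys of length $O(S+n)$ (Corollary 7.2). For shallow circuits a separate argument gives the following.

**Theorem 1.4** (Informal, see Theorem 7.3). *States of all-to-all random circuits with $\omega(n\log n)$ gates are indistinguishable from Haar-random states by learners with space $n/80$ and polynomially many copies.*

This fails with $O(n\log n)$ gates. With $n\operatorname{polylog}n$ gates, the space bound is optimal up to polylogarithmic factors.

Finally, bounded space gives a model of adaptivity for the low-degree method. A space-bounded controller chooses every measurement and writes outcomes to an unbounded write-only transcript. A polynomial then reads the whole transcript.

**Corollary 1.5** (Informal, see Corollary 7.5). *Let $t\ge4$. For controllers with $nt/200$ qubits and transcripts of polynomial length, distinguishing an accurate state $t$-design from Haar is hard at degree $\Omega(nt/\log n)$, with polynomials normalized under the uniform distribution.*

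### Roadmap

Section 2 defines the model. Sections 3–5 cover related work, proof ideas and open problems. Section 6 proves the main theorem, Section 7 gives the applications, and Section 8 shows that the memory and noise restrictions are needed. Two calculations are deferred to the appendices.

## 2 Preliminaries

**Notation.** Throughout, $n\ge5$ and $d=2^n$, logarithms are to base two, and $\|\cdot\|$ is the operator norm. Let $\mathcal X$ be the set of $d\times r$ matrices with $x^\dagger x=I_r$, where $r=1$ for states and $r=d$ for unitaries. Let $\mu$ be the Haar measure on $\mathcal X$, and $\|\cdot\|_2$ the norm of $L^2(\mu)$.

### 2.1 Polynomials and designs

Let $\mathcal Q_j$ be the space of functions on $\mathcal X$ given by polynomials of total degree at most $j$ in the entries of $x$ and $\bar x$, with $\mathcal Q_{-1}=\{0\}$. Let $\mathcal P_k$ be the span of the monomials whose degrees in $x$ and in $\bar x$ are equal and at most $k$. Since $\operatorname{tr}x^\dagger x=r$, the entries of $x^{\otimes k}\otimes\bar x^{\otimes k}$ span $\mathcal P_k$.

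Write $\Pi_k$ for the orthogonal projection onto $\mathcal P_k$ in $L^2(\mu)$. Put $\Pi_{-1}=0$ and $\Lambda_k=\Pi_k-\Pi_{k-1}$. We call the range of $\Lambda_k$ *level $k$*. These projections map real functions to real functions.

**Definition 2.1.** The *moment error* of a distribution $\nu$ on $\mathcal X$ is
$$g_t(\nu)=\big\|\mathbb E_\nu[x^{\otimes t}\otimes\bar x^{\otimes t}]-\mathbb E_\mu[x^{\otimes t}\otimes\bar x^{\otimes t}]\big\|.$$
We call $\nu$ an *exact $t$-design* if $g_t(\nu)=0$, and an *accurate $t$-design* if $g_t(\nu)\le d^{-5t}$.

We use this property only through the next lemma, proved in Appendix A.

**Lemma 2.2.** *If $\nu$ is an accurate $t$-design, then $|\mathbb E_\nu q-\mathbb E_\mu q|\le d^{-t}\,\mathbb E_\mu|q|$ for all $q\in\mathcal P_t$.*

### 2.2 Space-bounded learners

**Definition 2.3** (Queries). Let $0<a\le n$. A *unitary query* is an isometry
$$V(U)=(U^\circ\otimes I_E)\,W,\qquad U^\circ\in\{U,U^\dagger,U^T,\overline U\},$$
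where $W:\mathcal H\to\mathbb C^d\otimes E$ is a fixed isometry. It is *$a$-noisy* if $\|\operatorname{tr}_{\mathbb C^d}WW^\dagger\|\le2^{-a}d$. A *state query* is the map $V(\psi)=|\psi\rangle$ from $\mathbb C$ to $\mathbb C^d$, and counts as $n$-noisy.

The learner receives the whole output, including the environment $E$. If $W=\sum_eK_e\otimes|e\rangle$, then $\operatorname{tr}_{\mathbb C^d}WW^\dagger$ has entries $\operatorname{tr}(K_eK_{e'}^\dagger)$. This gives three examples.

- Fixing $a$ input qubits to zero is $a$-noisy. This is the setting of pseudorandom isometries [AGKL24].
- A random Pauli error is $a$-noisy if no error has probability above $2^{-a}$. Local depolarizing noise of rate $\kappa$ is $\kappa n$-noisy, because $1-3\kappa/4\le2^{-\kappa}$.
- Measuring the input in the computational basis is $n$-noisy.

**Definition 2.4** (Learners). A *space-$S$ learner* with queries $V_1,\dots,V_m$ starts in a fixed $S$-qubit state. In round $i$ it does the following.

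1. It maps its memory, by any channel, to the input register of $V_i$ and a workspace of any finite dimension.
2. It applies $V_i(x)$.
3. It maps all its registers, by any channel, back to $S$ qubits.

It ends with a two-outcome measurement. If $f(x)$ is its acceptance probability, its *advantage* between $\nu$ and $\mu$ is $|\mathbb E_\nu f-\mathbb E_\mu f|$.

The query types $V_i$ are fixed in advance, but their inputs are adaptive and may be entangled with the workspace. The channels may depend on $i$ and need not be efficient. Learners for copies of mixed states are defined in the same way.

Let $p(x_1,\dots,x_m)$ be the acceptance probability when round $i$ uses $x_i$. Cutting the computation after round $i$ gives
$$p(x_1,\dots,x_m)=\operatorname{tr}\big[F_i(x_{i+1},\dots,x_m)\,\tau_i(x_1,\dots,x_i)\big],\tag{1}$$
where $\tau_i$ is the memory state and $0\preceq F_i\preceq I$. Both lie in the real space of Hermitian operators on $S$ qubits, which has dimension $4^S$.

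## 3 Discussion and related work

**Unconditional hardness from designs.** Besides the low-degree bounds of [CGHQ25], $2$-designs are hard for quantum statistical queries [AHS23]. Ghosh, Subramanian and Zhan [GSZ25] showed that $2$-designs are pseudorandom against classes of shallow quantum circuits. That is the closest earlier result in spirit. It restricts the depth of the observer, whereas our observers have unlimited depth.

**Designs that are not pseudorandom.** Dujmovic, Haferkamp and Poremba [DHP26] construct approximate unitary $t$-designs that are efficiently broken with $O(nt)$ queries. Their attack solves a linear system for $2nt$ key bits. For accurate designs and sufficiently noisy queries, Theorem 6.5 shows that every attack with few queries needs memory growing linearly in $t$.

**Limited quantum memory.** Many lower bounds restrict quantum memory while leaving classical memory free [CCHL21, CGY24, AS26]. Classical shadows learn any pure-state ensemble with polynomial-size descriptions from polynomially many copies in that model [HKP20]. Pseudorandomness therefore requires charging for classical bits too.

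**Memory–sample tradeoffs.** For classical data, strong tradeoffs begin with Raz [Raz16] and now cover many learning and testing problems [GRT18, PGVSV26]. Liu, Raz and Zhan [LRZ23] allow some quantum memory; for parity learning it is linear in the length of one sample. Here the data are quantum, the memory can hold many samples coherently, and the null hypothesis is itself a mixture.

**Bounded independence plus noise.** Our hybrid argument is inspired by the proof of Forbes and Kelley [FK18], following Haramaty, Lee and Viola [HLV18], that bounded independence plus noise fools read-once branching programs. They cut each Fourier character where its degree reaches a threshold. The Haar measure lacks the product structure behind that decomposition, and we use a commutator with $\Pi_k$ in its place. We also use the Kiefer–Wolfowitz theorem [KW60], and an iterated Poincaré inequality of the kind found in higher-order concentration [GS23].

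## 4 Overview of techniques

The acceptance probability $f$ has degree $m\gg t$, so the design property says nothing about it directly. We compare $f$ with its truncation $\Pi_kf$, where $k\approx t/2$.

**Under the Haar measure, every learner is nearly low-degree.** The Poincaré inequality on $\mathrm U(d)$ gains a factor $d^{-1/2}$ per derivative. Differentiating a noisy query costs, on average, only $d^{1/2}2^{-a/4}$. Iterating gives $\|f-\Pi_{k-1}f\|_2\le(4m^22^{-a/2})^k$. This step does not use the space bound.

**Bounded space transfers the approximation to the design.** An $L^2(\mu)$ bound is not enough, since a design may live on a set of Haar measure zero. We therefore truncate one round at a time. A round moves each level by at most one, so the error it creates is a polynomial of degree $k+1$ with tiny norm. The design would control its square, except that the coefficients of this polynomial also depend on $x$ through the later rounds.

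By (1), that dependence passes through a space of dimension $4^S$. This lets us replace the later rounds by an independent experiment, at the cost of a factor $2^{O(S)}$. The gain $2^{-\Omega(at)}$ outweighs this cost when $S$ is a small multiple of $at$.

## 5 Outlook

**Noiseless queries.** We do not prove that random circuits are pseudorandom against noiseless adaptive queries. By Proposition 8.2, a proof would have to use more than moments.

**The exact space threshold.** For brickwork states of polynomial depth $L\ge Cn$, the space needed lies between $\Omega(L)$ and $O(nL\log n)$. Which is right?

**Less accurate designs.** How does the space threshold depend on the design error when that error is much larger than $2^{-O(nt)}$?

## 6 The general framework for space-bounded learners

### 6.1 Warm-up: memory smaller than one copy

The following form of the Kiefer–Wolfowitz theorem removes the dependence of later rounds on the unknown state.

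**Lemma 6.1** (Decoupling). *Let $y\mapsto v_y$ be a continuous map from a compact set to a real vector space of dimension at most $R$. There is a finitely supported distribution $\pi$ such that, for every $y$ and every real linear functional $\ell$,*
$$\ell(v_y)^2\le R\;\mathbb E_{y'\sim\pi}\,\ell(v_{y'})^2.$$

*Proof.* We may assume that the $v_y$ span $\mathbb R^{R'}$ with $1\le R'\le R$. Let $\Sigma=\mathbb E_\pi v_{y'}v_{y'}^T$ maximize the determinant over the compact convex hull of the matrices $v_yv_y^T$. Then $\Sigma$ is invertible. The derivative of $\ln\det((1-s)\Sigma+sv_yv_y^T)$ at $s=0$ is $v_y^T\Sigma^{-1}v_y-R'$, and it must be nonpositive. By Cauchy–Schwarz, $\ell(v_y)^2\le(v_y^T\Sigma^{-1}v_y)(\ell^T\Sigma\ell)\le R\,\ell^T\Sigma\ell$. ∎

**Proposition 6.2.** *Let $\mathcal E$ be an ensemble of density matrices that is invariant under Pauli conjugation. For a Pauli string $P$, put $\sigma_P=\mathbb E_{\rho\sim\mathcal E}\operatorname{tr}(P\rho)^2$. Let $\mathcal B$ be any set of nonidentity Pauli strings. A space-$S$ learner with $m$ copies distinguishes $\mathcal E$ from $I/d$ with advantage at most*
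$$m\Big(\sum_{P\in\mathcal B}\sigma_P\Big)^{1/2}+m\,2^S\max_{P\notin\mathcal B\cup\{I\}}\sigma_P^{1/2}.$$

*Proof.* Replace the copies of $\rho$ by $I/d$ one at a time, starting with the first. Let $O_{\rho'}$ be the effective acceptance operator on copy $i$ when the earlier copies are $I/d$ and the later ones are $\rho'$. Then $0\preceq O_{\rho'}\preceq I$, so its Pauli coefficients satisfy $\sum_Po_P(\rho')^2\le1$. The $i$-th replacement changes the acceptance probability by
$$\operatorname{tr}[O_\rho(\rho-I/d)]=\sum_{P\ne I}o_P(\rho)\operatorname{tr}(P\rho).$$
By Cauchy–Schwarz, the terms in $\mathcal B$ contribute at most $(\sum_{\mathcal B}\sigma_P)^{1/2}$ in expectation.

Let $\mathcal G$ be the set of remaining nonidentity strings. By (1), the operators $O_{\rho'}$ span a space of dimension at most $4^S$. Lemma 6.1 gives
$$\mathbb E_\rho\Big(\sum_{P\in\mathcal G}o_P(\rho)\operatorname{tr}(P\rho)\Big)^2\le4^S\,\mathbb E_{\rho'\sim\pi}\mathbb E_\rho\Big(\sum_{P\in\mathcal G}o_P(\rho')\operatorname{tr}(P\rho)\Big)^2\le4^S\max_{P\in\mathcal G}\sigma_P .$$
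In the last step the cross terms vanish by Pauli invariance. Sum over the $m$ replacements. ∎

If $\mathcal E$ is Clifford invariant, all $\sigma_P$ with $P\ne I$ are equal, and they sum to at most $d-1$. Taking $\mathcal B=\varnothing$ bounds the advantage by
$$m\,2^{S-n/2}.\tag{2}$$
This covers Haar-random states. It also covers the Gibbs states of random signed sums of Pauli strings studied in [CGHQ25], at any temperature.

### 6.2 Noisy queries have nearly low-degree acceptance probabilities

Let $h$ be a polynomial in $x,\bar x\in\mathbb C^{d\times r}$ with values in a complex Euclidean space. Write $\partial h$ and $\bar\partial h$ for the arrays of its derivatives in the entries of $x$ and of $\bar x$. Let $\varepsilon_j(h)$ be the $L^2(\mu)$ distance from $h$ to the functions whose coordinates all lie in $\mathcal Q_{j-1}$. In particular, $\varepsilon_0(h)=\|h\|_2$.

**Lemma 6.3.** *For $j\ge1$,*
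$$\varepsilon_j(h)\le d^{-1/2}\big(\varepsilon_{j-1}(\partial h)+\varepsilon_{j-1}(\bar\partial h)\big).$$

*Proof.* By Minkowski's inequality it suffices to treat scalar $h$. For skew-Hermitian $A$, the chain rule gives $\frac{\mathrm d}{\mathrm ds}h(e^{sA}x)|_{s=0}=\sum_{u,v}A_{uv}X_{uv}h$, where, as a $d\times d$ matrix,
$$Xh=(\partial h)\,x^T-\bar x\,(\bar\partial h)^T.\tag{3}$$
The $X_{uv}$ are the complexified generators of the left action of $\mathrm U(d)$ on $\mathcal X$, and $\sum_{u,v}X_{uv}^*X_{uv}$ is the quadratic Casimir operator. On an irreducible representation with highest weight $\lambda_1\ge\dots\ge\lambda_d$, its eigenvalue is
$$\sum_u\lambda_u^2+\sum_{u<v}(\lambda_u-\lambda_v).$$
This is at least $d$ when $\lambda\ne0$. Indeed, if $\lambda$ is constant, the first sum is at least $d$. Otherwise the two sums are at least $1$ and $d-1$.

The action is transitive, so only constants are invariant. Hence every polynomial $h'$ of mean zero satisfies $d\|h'\|_2^2\le\|Xh'\|_2^2$.

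Let $Q$ project onto $\mathcal Q_{j-1}^\perp$. Since $\mathcal Q_{j-1}$ is invariant under the action, $Q$ commutes with each $X_{uv}$. Since $j\ge1$, the function $Qh$ has mean zero. Therefore
$$\sqrt d\,\varepsilon_j(h)\le\|QXh\|_2 .$$
Let $b$ and $b'$ be the best approximations to $\partial h$ and $\bar\partial h$ with entries in $\mathcal Q_{j-2}$. The entries of $bx^T-\bar xb'^T$ lie in $\mathcal Q_{j-1}$, so (3) gives
$$\|QXh\|_2\le\|(\partial h-b)x^T\|_2+\|\bar x(\bar\partial h-b')^T\|_2 .$$
Because $x^\dagger x=I_r$, both multiplications preserve the Frobenius norm. ∎

**Lemma 6.4.** *Let $f$ be the acceptance probability of a learner with any amount of space and at most $m$ queries, each $a$-noisy. For every $k\ge1$,*
$$\|f-\Pi_{k-1}f\|_2\le\gamma^k,\qquad\text{where }\gamma=4m^22^{-a/2}.$$

*Proof.* We may assume there are exactly $m$ queries. Purifying the channels gives
$$f(x)=\langle\Psi(x)|M|\Psi(x)\rangle,\qquad|\Psi(x)\rangle=A_mV_m(x)\cdots A_1V_1(x)A_0|0\rangle,$$
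with isometries $A_i$ and $0\preceq M\preceq I$. Identity factors are suppressed. This formula extends $f$ to a polynomial on $\mathbb C^{d\times r}$.

Each query has the form $\sum_\alpha x_\alpha B_\alpha$ or $\sum_\alpha\bar x_\alpha B_\alpha$. For a state query the $B_\alpha$ are the basis vectors $|u\rangle$. For a unitary query they are the operators $(|u\rangle\langle v|\otimes I)W$, and $\sum_\alpha B_\alpha B_\alpha^\dagger=I\otimes\operatorname{tr}_{\mathbb C^d}WW^\dagger$. In both cases,
$$\sum_\alpha B_\alpha^\dagger B_\alpha=dI,\qquad\sum_\alpha B_\alpha B_\alpha^\dagger\preceq2^{-a}d\,I.\tag{4}$$

Applying Lemma 6.3 $j$ times yields
$$\varepsilon_j(f)\le d^{-j/2}\sum_{D_1,\dots,D_j\in\{\partial,\bar\partial\}}\|D_1\cdots D_jf\|_2 .$$
The formula for $f$ has $2m$ factors that depend on $x$, and each is linear in $x$ or in $\bar x$. Expand by the product rule. A nonzero term corresponds to an ordered choice of $j$ distinct factors, and this choice determines $D_1,\dots,D_j$. There are thus at most $(2m)^j$ terms in total.

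At a point $x\in\mathcal X$, each term is, up to reordering its indices, an array
$$T_{\alpha_1\dots\alpha_j}=\langle0|C_0\,G^{(1)}_{\alpha_1}C_1\cdots G^{(j)}_{\alpha_j}C_j|0\rangle$$
with contractions $C_l$. Some number $s$ of the families $G^{(l)}$ have the form $(B_\alpha^\dagger)$, and the other $j-s$ have the form $(B_\alpha)$.

For any vector $\phi$, we have $\sum_\alpha\|G_\alpha\phi\|^2\le\|\sum_\alpha G_\alpha^\dagger G_\alpha\|\,\|\phi\|^2$. Apply this to the factors of $T$ in turn, and then do the same for the adjoint product. By (4), we get the two bounds
$$\sum|T_{\alpha_1\dots\alpha_j}|^2\le d^j2^{-as},\qquad\sum|T_{\alpha_1\dots\alpha_j}|^2\le d^j2^{-a(j-s)}.$$
One of $s$ and $j-s$ is at least $j/2$, so $T$ has Euclidean norm at most $d^{j/2}2^{-aj/4}$. Hence $\varepsilon_j(f)\le(2m2^{-a/4})^j$.

Take $j=2k$. The function $f$ is invariant under a global phase on $x$, and so is its projection onto $\mathcal Q_{2k-1}$. Averaging over the phase shows that this projection lies in $\mathcal P_{k-1}$. Thus $\|f-\Pi_{k-1}f\|_2=\varepsilon_{2k}(f)\le\gamma^k$. ∎

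### 6.3 Designs imply hardness for space-bounded learners

**Theorem 6.5** (Main theorem). *Let $\nu$ be an accurate state or unitary $t$-design with $t\ge4$, and put $k=\lfloor t/2\rfloor-1$. A space-$S$ learner with $m$ queries, each $a$-noisy, distinguishes $\nu$ from $\mu$ with advantage at most*
$$2^{-nt}+2m\,4^S\big(4m^22^{-a/2}\big)^k .$$
*In particular, if $m\le2^{a/8-1}$, the advantage is at most $2^{2S+1-at/40}$.*

*Proof.* Put $R=4^S$ and $\gamma=4m^22^{-a/2}$. We will show that
$$\mathbb E_\nu|f-\Pi_kf|\le\sqrt2\,mR\gamma^k.\tag{5}$$

**Step 1: hybrids.** Write $x^{(i)}$ for $i$ repetitions of the argument $x$. For $0\le i\le m$, define
$$h_i(y)=\Big(\Pi_k\big[x\mapsto p(x^{(i)},y^{(m-i)})\big]\Big)(y).$$
That is, we truncate the dependence on the first $i$ rounds and then set $x=y$. We have $h_0=f$ and $h_m=\Pi_kf$.

Fix $i\in\{1,\dots,m\}$ and let
$$q_y(x,z)=p(x^{(i-1)},z,y^{(m-i)}).$$
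This is a real function in $\mathcal P_{i-1}\otimes\mathcal P_1$. For any such function $q$, define $(\Delta q)(x)=q(x,x)$ and
$$\mathcal Cq=\Delta(\Pi_k\otimes I)q-\Pi_k\Delta q .$$
The map $\mathcal C$ is linear, its values are real functions in $\mathcal P_{k+1}$, and
$$h_{i-1}(y)-h_i(y)=(\mathcal Cq_y)(y).\tag{6}$$

**Step 2: only two levels contribute.** Suppose $u$ lies in level $j$ and $\phi\in\mathcal P_1$. Then $u\phi\in\mathcal P_{j+1}$. Also $u\phi\perp\mathcal P_{j-2}$, because $\bar\phi\,\mathcal P_{j-2}\subseteq\mathcal P_{j-1}$.

Put $q^{[j]}=(\Lambda_j\otimes I)q$. By the previous paragraph, $\Delta q^{[j]}$ lies in the sum of levels $j-1$, $j$ and $j+1$. For $j\le k-1$ the two terms of $\mathcal Cq^{[j]}$ cancel, and for $j\ge k+2$ both vanish. What remains is
$$\mathcal Cq=\Lambda_{k+1}\Delta q^{[k]}-\Lambda_k\Delta q^{[k+1]} .$$
The two terms are orthogonal, so
$$\|\mathcal Cq\|_2^2\le\|\Delta q^{[k]}\|_2^2+\|\Delta q^{[k+1]}\|_2^2.\tag{7}$$

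**Step 3: the error is small under $\mu$.** Fix $y$. By (1) at the cut after round $i-1$, the functions $q_y(\cdot,z)$ for $z\in\mathcal X$ span a real space of dimension at most $R$. Let $\pi$ be the distribution from Lemma 6.1 for this family. Apply that lemma at $z=x$ to the functional $u\mapsto(\Lambda_ju)(x)$. For every $x$ and $j$, this gives
$$\big(\Delta q_y^{[j]}\big)(x)^2\le R\;\mathbb E_{z\sim\pi}\big(\Lambda_j\,q_y(\cdot,z)\big)(x)^2 .$$
For fixed $y$ and $z$, the function $q_y(\cdot,z)$ is the acceptance probability of a learner with $i-1\le m$ queries. By Lemma 6.4, its squared norm on levels $k$ and $k+1$ together is at most $\gamma^{2k}$. Integrating over $x\sim\mu$ and using (7), we obtain
$$\|\mathcal Cq_y\|_2^2\le R\gamma^{2k}\qquad\text{for every }y.\tag{8}$$

**Step 4: the error is small under $\nu$.** By (1) at the cut after round $i$, the functions $q_y$ for $y\in\mathcal X$ span a real space of dimension at most $R$. Let $\pi'$ be the distribution from Lemma 6.1 for this family. Using the functional $q\mapsto(\mathcal Cq)(y)$, we get
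$$(\mathcal Cq_y)(y)^2\le R\;\mathbb E_{y'\sim\pi'}(\mathcal Cq_{y'})(y)^2\qquad\text{for every }y.$$
The distribution $\pi'$ does not depend on $y$. The right side is therefore a nonnegative function of $y$ in $\mathcal P_{2k+2}\subseteq\mathcal P_t$. By Lemma 2.2, its mean under $\nu$ is at most twice its mean under $\mu$. With (6) and (8), this gives
$$\mathbb E_\nu(h_{i-1}-h_i)^2\le2R^2\gamma^{2k}.$$
Taking square roots and summing over $i$ proves (5).

**Step 5: conclusion.** We have $\mathbb E_\mu\Pi_kf=\mathbb E_\mu f$ and $\|\Pi_kf\|_2\le1$. Lemma 2.2 therefore gives $|\mathbb E_\nu\Pi_kf-\mathbb E_\mu f|\le2^{-nt}$. Together with (5), this proves the first bound.

If $m\le2^{a/8-1}$, then $2m\gamma^k\le2^{a/8-ak/4}\le2^{-ak/8}$. The second bound follows because $k\ge t/5$ and $a\le n$. ∎

**Remark 6.6.** The space bound entered only through the rank of $p$ across each cut. The theorem therefore also covers any measurement on $m$ copies whose acceptance operator is a matrix product operator of bond dimension $4^S$, with one site per copy.

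## 7 Applications of the general framework

### 7.1 Deep random circuits and short keys

One *step* of a brickwork circuit applies independent Haar-random gates to the qubit pairs $(1,2),(3,4),\dots$ and then to $(2,3),(4,5),\dots$. The depth is the number of steps. Baer and Haah [BH26], improving [CHH+24], proved that one step has $g_t\le1-\delta$, for a constant $\delta>0$ independent of $n$ and $t$.

**Corollary 7.1.** *There are constants $c,C>0$ with the following property. Let $L\ge Cn$. A learner with space $S\le c\,aL/n$ and at most $2^{a/8-1}$ queries, each $a$-noisy, distinguishes a depth-$L$ random brickwork circuit from a Haar-random unitary with advantage at most $2^{1-c\,aL/n}$. For copies of $U|0^n\rangle$, one may take $a=n$.*

*Proof.* Moment errors are submultiplicative under composition of independent unitaries, so $L$ steps have $g_t\le e^{-\delta L}$. Take $C=20/\delta$ and $t=\lfloor\delta L/(5n)\rfloor$. Then the circuit is an accurate $t$-design, with $t\ge4$ and $t\ge\delta L/(10n)$. Apply Theorem 6.5 and take $c=\delta/1200$. A copy of $U|0^n\rangle$ is a query with all $n$ inputs fixed to zero. ∎

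O'Donnell, Servedio and Paredes [OSP23] construct unitary ensembles with $g_t\le\epsilon$ from seeds of $O(nt+\log(1/\epsilon))$ bits. The circuit for a seed is computable in time $\operatorname{poly}(n,t,\log(1/\epsilon))$. Take $t=\lceil80S/n\rceil+40$ and $\epsilon=d^{-5t}$, and apply these unitaries to $|0^n\rangle$. Theorem 6.5 gives the following.

**Corollary 7.2.** *For every $S$, there is a family of $n$-qubit states with keys of length $O(S+n)$, preparable in time $\operatorname{poly}(n,S)$, that space-$S$ learners with $2^{n/8-1}$ copies distinguish from Haar with advantage at most $2^{1-n}$.*

For polynomial $S\ge n$, Proposition 8.1 shows that this key length is optimal up to a constant factor.

### 7.2 Shallow random circuits

An *all-to-all random circuit state with $Ln$ gates* is prepared from $|0^n\rangle$ as follows. First apply a layer of Haar-random single-qubit gates. Then apply $Ln$ Haar-random two-qubit gates, each on a uniformly random pair. All choices are independent.

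**Theorem 7.3.** *There is a constant $C'$ such that the following holds for large $n$ and $L\ge C'\log n$. A space-$S$ learner with $m$ copies distinguishes an all-to-all random circuit state with $Ln$ gates from $I/d$, or from a Haar-random state, with advantage at most*
$$m\big(e^{-L/100}+2^{S-n/40}\big).$$

*Proof.* The ensemble is invariant under single-qubit unitaries. Hence the $3^w$ Pauli strings with a given support of size $w$ have equal $\sigma_P$. Their sum is at most $2^w$, since reduced states have purity at most one. So $\sigma_P\le(2/3)^{|P|}$, where $|P|$ is the weight of $P$.

Let $\mathcal B$ consist of the strings with $1\le|P|\le n/10$. Appendix B shows that
$$\sum_{P\in\mathcal B}\sigma_P\le e^{-L/50}+(n+1)2^{-0.16n}.\tag{9}$$
By Proposition 6.2, the advantage against $I/d$ is at most
$$m\Big(e^{-L/100}+\sqrt{n+1}\,2^{-0.08n}+2^S(2/3)^{n/20}\Big).$$
By (2), comparing with Haar adds at most $m2^{S-n/2}$. The claim follows because $\log(3/2)/20>1/40$. ∎

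For $L=\omega(\log n)$, $S\le n/80$ and $m=\operatorname{poly}(n)$, this advantage is negligible. For $L=O(\log n)$, the first qubit meets no two-qubit gate with probability $(1-2/n)^{Ln}=n^{-O(1)}$, and is then pure. A swap test on that qubit has inverse-polynomial advantage and needs one qubit of memory.

### 7.3 Low-degree hardness under adaptive measurements

A *space-$S$ controller* is a space-$S$ learner that also writes $b$ classical bits in each round. It cannot read these bits again unless it keeps them in memory. Let $z\in\{\pm1\}^{mb}$ be the transcript.

The *degree-$D$ advantage* between two hypotheses is the largest difference in $\mathbb E\,F(z)$ over polynomials $F$ of degree at most $D$ whose second moment under the uniform distribution is at most one.

**Proposition 7.4.** *Suppose every space-$(S+1)$ learner with the given $m$ queries has advantage at most $\epsilon$. Then every space-$S$ controller with those queries has degree-$D$ advantage at most $2\epsilon(mb+1)^{D/2}$.*

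*Proof.* One extra bit suffices to maintain any fixed parity of the transcript. So the mean of each Fourier character differs by at most $2\epsilon$ between the hypotheses. There are at most $(mb+1)^D$ characters of degree at most $D$. Apply Parseval and Cauchy–Schwarz. ∎

**Corollary 7.5.** *Let $\nu$ be an accurate $t$-design with $t\ge4$. Consider a controller with space $S\le at/200$ and $m\le2^{a/8-1}$ queries, each $a$-noisy. If $D\log(mb+1)\le at/100$, its degree-$D$ advantage between $\nu$ and $\mu$ is at most $2^{4-at/100}$.*

*Proof.* Apply Proposition 7.4 with $\epsilon=2^{2S+3-at/40}$ from Theorem 6.5. ∎

Now suppose the controller is classical, measures each copy in an adaptively chosen basis, and writes the outcome. Its transcript is uniform under $I/d$, so against that null hypothesis our definition is exactly the degree-$D$ advantage of [CGHQ25]. For $m=\operatorname{poly}(n)$, Proposition 7.4 makes this advantage $o(1)$ in two cases:

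- by Theorem 7.3, for all-to-all circuits with $L=\omega(\log n)$, $L\le n$, $S\le n/80$ and $D=o(L/\log n)$;
- by (2), for Gibbs states of random signed Pauli sums with $S\le n/4$ and $D=o(n/\log n)$.

**Remark 7.6.** Some restriction on the controller is needed even with two blocks of measurements. Take a design supported on $2^{\operatorname{poly}(n)}$ states. A first block of classical shadow measurements finds a state of fidelity at least $0.9$ with the unknown one [HKP20]. Measure the next copy in a basis that contains this state, labelled $0^n$. The first outcome bit then has constant bias. In particular, the second item of [CGHQ25, Theorem 1.2], on unrestricted adaptivity across blocks, needs an additional hypothesis.

## 8 No-go results for stronger learners

### 8.1 Learners with more memory

The following is the usual dimension-counting attack.

**Proposition 8.1.** *Let $\ell\le2^{n/2}$ be a positive integer. Any ensemble supported on at most $2^\ell$ pure states can be distinguished from Haar with advantage at least $1/2$, using space $2\ell+2$ and $\lceil(2\ell+2)/n\rceil$ copies. In particular, if $2nt\le2^{n/2}$, some exact state $t$-design is distinguished with space $4nt+2$ and $4t+1$ copies.*

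*Proof.* Let $m=\lceil(2\ell+2)/n\rceil$, which is at most $\sqrt d$. Store $m-1$ copies. When the last arrives, project onto the span of the vectors $|\psi\rangle^{\otimes m}$ for $\psi$ in the support. The ensemble always passes. The Haar average is maximally mixed on the symmetric subspace, whose dimension is
$$\binom{d+m-1}{m}\ge(d/m)^m\ge d^{m/2}\ge2^{\ell+1}.$$
So a Haar-random state passes with probability at most $1/2$.

The matrices $|\psi\rangle\langle\psi|^{\otimes t}$ lie in a real affine space of dimension at most $d^{2t}-1$. By Carathéodory's theorem, some exact $t$-design is supported on at most $d^{2t}$ states. Take $\ell=2nt$. ∎

States prepared with $G$ gates, where $n\le G\le2^{n/4}$, have a $G^{-2}$-net of size $2^{O(G\log G)}$. Run the same test on this net. Since $m/G^2=o(1)$, it has advantage $1/2-o(1)$, and it uses space $O(G\log G)$. This gives the upper bounds quoted after Theorem 1.4 and in Section 5.

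### 8.2 Learners with noiseless queries

Our construction conjugates a matrix with the right spectral moments by a Haar-random unitary, an idea used in [CDX+24].

**Proposition 8.2.** *For $1\le t\le d^{1/5}/4$, some exact unitary $t$-design is distinguished from Haar with advantage at least $0.9$ by a space-$n$ learner with at most $4t$ noiseless forward queries.*

*Proof.* Let $N$ be the power of two with $2t<N\le4t$. It divides $d$. Put $\omega=e^{2\pi\mathrm i/N}$ and $\beta=1/(160t^4)$. For $c\in\mathbb C^t$ and $0\le l<N$, define
$$\phi_l(c)=\sum_{j=1}^t2\operatorname{Re}\frac{c_j\,\omega^{-jl}}{\mathrm ij}.$$
Since $2t<N$, orthogonality of characters gives, for $1\le j\le t$,
$$\frac1N\sum_l\big(\omega^le^{\mathrm i\phi_l}\big)^j=c_j+e_j(c),\qquad e_j(c)=\frac1N\sum_l\omega^{jl}\big(e^{\mathrm ij\phi_l}-1-\mathrm ij\phi_l\big).$$
On the set $\|c\|_\infty\le2\beta$ we have $|\phi_l|\le4t\beta$. On that set, the map $e=(e_j)$ has Lipschitz constant at most $8t^4\beta=1/20$ in the sup norm, and $e(0)=0$.

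By the contraction principle, for each $w$ with $\|w\|_\infty\le\beta$, the equation $c+e(c)=w$ has a solution in this set that depends continuously on $w$. Let $D(w)$ be diagonal with eigenvalues $\omega^le^{\mathrm i\phi_l(c)}$, each repeated $d/N$ times. Then
$$\operatorname{tr}D(w)^j=dw_j\quad(1\le j\le t),\qquad\|D(w)^N-I\|\le4Nt\beta\le1/10 .$$

Draw $U_0$ from the Haar measure and put $w_j=\operatorname{tr}(U_0^j)/d$. Set $D=D(w)$ if $\|w\|_\infty\le\beta$, and $D=U_0$ otherwise. Since $\mathbb E|\operatorname{tr}U_0^j|^2=j$ for $j\le d$ [DE01], the second case has probability at most $t^2/(\beta d)^2<0.025$. Output $U=YDY^\dagger$ for an independent Haar-random $Y$.

By Schur–Weyl duality, the average of $U^{\otimes t}\otimes(U^\dagger)^{\otimes t}$ over $Y$ is determined by the traces of $D^{\otimes t}\otimes(D^\dagger)^{\otimes t}$ against permutation operators. These traces are products of the numbers $\operatorname{tr}D^j$ with $|j|\le t$, which agree for $D$ and $U_0$. So $U$ is an exact $t$-design.

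The learner applies $U$ to $|0^n\rangle$ a total of $N$ times and accepts if it measures $0^n$. Under the design, it accepts with probability at least $0.975\cdot0.99$. Under the Haar measure, conjugation invariance gives acceptance probability
$$\frac{\mathbb E|\operatorname{tr}U^N|^2+d}{d(d+1)}\le\frac2d .$$
The hypothesis forces $d\ge4^5$, so the difference exceeds $0.9$. ∎

## Appendix A. Proof of Lemma 2.2

It suffices to show $|\mathbb E_\nu q-\mathbb E_\mu q|\le d^{4t}g_t(\nu)\,\mathbb E_\mu|q|$.

**Unitaries.** By the Peter–Weyl theorem, $q(U)=\sum_\lambda d_\lambda\operatorname{tr}[\hat q_\lambda\,\lambda(U)]$. Here $\lambda$ runs over the distinct irreducible components of $U^{\otimes t}\otimes\overline U^{\otimes t}$, $d_\lambda$ is the dimension, and $\|\hat q_\lambda\|\le\mathbb E_\mu|q|$. Each component satisfies $\|\mathbb E_\nu\lambda-\mathbb E_\mu\lambda\|\le g_t(\nu)$. The claim follows from $\sum_\lambda d_\lambda^2\le d^{4t}$.

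**States.** By transitivity, the reproducing kernel of $\mathcal P_t$ equals $\dim\mathcal P_t\le d^{2t}$ on the diagonal. By Cauchy–Schwarz it is bounded by this number everywhere. Hence $\|q\|_\infty\le d^{2t}\,\mathbb E_\mu|q|$.

Write $q(\psi)=\langle\psi^{\otimes t}|H|\psi^{\otimes t}\rangle$ with $H$ supported on the symmetric subspace, and extend $q$ to $\mathbb C^d$ by this formula. Let $\zeta_s,\xi_s$ be independent uniform phases, and put $v=\sum_{s=1}^t(\zeta_s|i_s\rangle+\xi_s|j_s\rangle)$. Then
$$\mathbb E\Big[q(v)\prod_s\bar\zeta_s\xi_s\Big]=(t!)^2\,\langle j_1\dots j_t|H|i_1\dots i_t\rangle .$$
Since $\|v\|\le2t$ and $t!\ge(t/e)^t$, every entry of $H$ has absolute value at most $(2e)^{2t}\|q\|_\infty$. For states, $g_t(\nu)$ is the Frobenius distance between the two moment matrices. Therefore
$$|\mathbb E_\nu q-\mathbb E_\mu q|\le\|H\|_F\,g_t(\nu)\le(4e^2d^3)^t\,g_t(\nu)\,\mathbb E_\mu|q| .$$
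Finally, $4e^2<32\le d$. ∎

## Appendix B. Proof of Equation (9)

We use the Pauli weight chain of [ODP07, HL09]. Related estimates appear in [BF15, DHB22].

Let $G=Ln$. After the single-qubit layer, $\sigma_P=3^{-|P|}$, so the strings of weight $w$ carry total mass $\binom nw$. A Haar-random two-qubit gate averages $\sigma_P$ over the fifteen nonidentity strings on its pair. The masses therefore evolve under the chain on $\{1,\dots,n\}$ that moves up or down by one with probabilities
$$\mathrm{up}(w)=\frac{6w(n-w)}{5n(n-1)},\qquad\mathrm{down}(w)=\frac{2w(w-1)}{5n(n-1)} .$$
This chain is reversible with respect to $N_w=3^w\binom nw$. We must bound the mass of the length-$G$ paths that end at weight at most $n/10$.

**Paths that visit $h=\lceil n/2\rceil$.** By reversibility, the probability of going from $h$ to $w$ in any fixed number of steps is at most $N_w/N_h$. The initial mass is below $2^n$. Also,
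$$\sum_{w\le n/10}N_w\le2^{0.63n},\qquad N_h\ge\frac{2^n3^{n/2}}{n+1}.$$
Conditioning on the first visit to $h$, these paths contribute at most $(n+1)2^{-0.16n}$.

**The remaining paths.** These stay below $n/2$. Let $\alpha_j(s)$ be the probability that the chain started at $j$ stays in $[j,n/2)$ for $s$ steps. Put $\varphi(w)=\binom{w+j}{j}^{-1}$. For $j\le w<n/2$, one step multiplies $\varphi$ in expectation by
$$1-\frac{j\,\mathrm{up}(w)}{w+j+1}+\frac{j\,\mathrm{down}(w)}{w}\le1-\frac{2j}{5n(n-1)}\Big[\frac{3w(n-w)}{2w+1}-(w-1)\Big].$$
The bracket equals $n-1$ for $w=1$. For $w\ge2$ it is at least $\frac65(n-w)-w\ge n/10$. So the factor is at most $1-j/(25n)$. Since $n^{-j}\le\varphi\le1$ on $[j,n/2)$, we get
$$\alpha_j(s)\le n^je^{-js/(25n)} .$$

Increase the initial masses from $\binom nw$ to $N_w$. By reversibility, the paths that stay in $[j,n/2)$ and are at $j$ at time $s$ then have mass $N_j\,\alpha_j(s)\,\alpha_j(G-s)$. Every remaining path has this form, with $j$ its minimum. Using $N_j\le(3n)^j$, their total mass is at most
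$$(G+1)\sum_{j\ge1}\big(3n^3e^{-L/25}\big)^j .$$
This is at most $e^{-L/50}$ when $L\ge C'\log n$ for a large enough constant $C'$. ∎
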